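# Reducing the Pareto Set in the Mating Design Problem via an Asymptotically Sharp Window of Selection Intensities

Claude

*Autonomous unpublished manuscript*

A breeder who can grow $b$ children wishes to divide them among parent pairs so that the expected best trait value is as large as possible. For independent normal traits with known parameters, Hunter and McClosky (2016) showed that an optimal design uses only pairs that are Pareto optimal in mean and variance. We replace the Pareto set with a subset that depends on the budget. If $b\ge2$ and the standard deviations differ by at most a factor $\kappa>1$, every pair used at optimality uniquely maximizes $\mu+t\sigma$ for some $t$ in a window determined by $b$ and $\kappa$. We bound this window explicitly. For fixed $\kappa$ and $b\to\infty$, its width has order $1/\sqrt{\log b}$, and we find the best possible constant at each endpoint in terms of the gamma function. When $\kappa$ grows with $b$, the lower endpoint undergoes a transition at $\kappa$ of order $\log b$, which we determine to leading order.

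*Key words:* mating design, expected maximum, Pareto set, usefulness criterion, extreme values

## 1. Introduction

When only the best child in a breeding experiment is kept, a parent pair can be valuable for its high mean or for its high variance. Breeders commonly weigh the two through the *usefulness criterion* $\mu+t\sigma$, where the selection intensity $t$ is chosen in advance (Schnell and Utz, 1975; Zhong and Jannink, 2007). Such an index is exact if all children must come from one pair. It is not exact when pairs share the budget, because the value of a child then depends on its competitors.

Hunter and McClosky (2016) formulate the exact problem. Their Theorem 1 states that, for normal traits, every pair receiving budget at optimality lies in the mean–variance Pareto set. Later work improves the estimation of Pareto sets (Feldman and Hunter, 2018; Applegate et al., 2020), but we know of no reduction of the set itself for this problem. De Ath et al. (2021) give the analogous Pareto statement for expected improvement in Bayesian optimization.

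A separate literature maximizes an expected maximum approximately, through approximation schemes (Mehta et al., 2020; Segev and Singla, 2021) or through scores based on replicating a single candidate (Sekar et al., 2021). Paes Leme et al. (2025) consider a budget on the total variance. These results do not determine which pairs an exactly optimal mating design can use. We show that the usefulness criterion gives a screening rule that never discards such a pair, provided $t$ ranges over a suitable window, and we determine that window asymptotically.

### 1.1 Problem Statement and Overview of Approach

**Max breeding problem:** Given $r$ parent pairs and a budget $b$, choose nonnegative integers $b_1,\dots,b_r$ with sum $b$ to maximize the expected largest trait value when $b_i$ children are bred from pair $i$.

Let the children of pair $i$ have mean $\mu_i$ and standard deviation $\sigma_i$. For an interval $J\subseteq[0,\infty)$, define
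$$\mathcal P=\{i:\mu_i>\mu_{i'}\text{ or }\sigma_i>\sigma_{i'}\text{ for all }i'\ne i\},$$
$$\mathcal C(J)=\{i:\text{for some }t\in J,\ \ \mu_i+t\sigma_i>\mu_{i'}+t\sigma_{i'}\text{ for all }i'\ne i\}.$$
Then $\mathcal C(J)\subseteq\mathcal P$. Geometrically, $\mathcal C(J)$ consists of the vertices on one arc of the convex hull of the points $(\mu_i,\sigma_i)$. Call $J$ *valid* for $(b,\kappa)$ if, in every population with $\sigma_{\max}/\sigma_{\min}\le\kappa$, every optimal design uses only pairs in $\mathcal C(J)$. We ask how short a valid window can be.

Passing from $\mathcal P$ to the convex hull requires only convexity in $(\mu,\sigma)$, an idea familiar from two-moment decision theory (Meyer, 1987). The main work is to locate the arc. We first show that optimality forces all children to have comparable probabilities of being the best, which gives explicit windows (§2). We then obtain the sharp constants from an extremal problem for the limiting law of the best child (§3). In §4 we count the pairs that remain.

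### 1.2 Notation and Assumptions

**Assumption 1.** (i) The children's traits are mutually independent and normal; (ii) the parameters $(\mu_i,\sigma_i)$ of the parent pairs are known and distinct, with $\sigma_i>0$; (iii) $b\ge2$ and $\sigma_{\max}/\sigma_{\min}\le\kappa$, where $\kappa>1$.

Assumption 1 holds throughout. Every finite population satisfies the bound in (iii) for some $\kappa$.

Once a design is fixed, $j$ and $k$ index its $b$ children. We write $Y_j=\mu_j+\sigma_jZ_j$, where $(\mu_j,\sigma_j)$ are the parameters of the pair producing child $j$ and the $Z_j$ are independent standard normals. Let $M=\max_jY_j$ have distribution function $F$, and let $W_j=\max_{k\ne j}Y_k$ have distribution function $G_j$. Put $z_j(y)=(y-\mu_j)/\sigma_j$.

Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail, and set
$$h=\phi/\bar\Phi,\qquad \rho=\phi/\Phi,\qquad L=-\log\Phi .$$
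We use the standard facts that $h$ and $z+\rho(z)$ are increasing, $\rho$ is decreasing, $h(z)>z$, and $h(z)\le z+1/z$ for $z>0$. Since $L\le\bar\Phi/\Phi$,
$$\rho(z)\ge h(z)L(z).\tag{1}$$
Finally, let $a=\bar\Phi^{-1}(1/b)$ and $\lambda=\sqrt{2\log b}$. Let $m_n\le\sqrt{2\log n}$ denote the expected maximum of $n$ independent standard normals.

## 2. Screening Parent Pairs in the Max Breeding Problem

Define the *winning probability* and the *intensity* of child $j$ by
$$p_j=P\{Y_j=M\},\qquad t_j=E[Z_j\mid Y_j=M].$$
The derivatives of $E[M]$ in $\mu_j$ and $\sigma_j$ are $p_j$ and $p_jt_j$. Thus $t_j$ is the rate at which child $j$ can trade mean for standard deviation.

Let $t^-=t^-(b,\kappa)$ and $t^+=t^+(b,\kappa)$ be the infimum and supremum of $t_j$ over all populations satisfying Assumption 1, all their optimal designs, and all children.

**Theorem 1.** *In an optimal design, $t_j>0$, and the pair producing child $j$ is the unique maximizer of $\mu+t_j\sigma$ in the population. Hence $[t^-,t^+]$ is valid. Its endpoints satisfy the following bounds.*

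*(i) For all $b$ and $\kappa$,*
$$t^+\le h\Big(\bar\Phi^{-1}\Big(\frac1{2\kappa(b-1)}\Big)\Big).$$

*(ii) For every $z$ such that $c:=\kappa^{-1}h(z)\log\big(b\,\Phi(z)\bar\Phi(z)/\kappa\big)$ is positive,*
$$t^-\ge\frac{c\,h(z)}{h(z)+h(c-z)}.$$

*(iii) If $b>\kappa e^{2\kappa+1}$, then $t^-\ge\bar\Phi^{-1}(\kappa e^{2\kappa+1}/b)$.*

*Proof.* See Appendix A. □

Since $\mathcal C([t^-,t^+])\subseteq\mathcal P$, this result contains Theorem 1 of Hunter and McClosky (2016). The next example shows that it can discard much more than either the Pareto set or the convex hull.

**Example 1.** Let $b=100$ and $\kappa=2$. Parts (i) and (ii), with $z=1.3$, show that $[0.89,3.11]$ is valid. Take any $r$ distinct values $\sigma_i\in[1,2]$ and let $\mu_i=-\sigma_i^2/10$. All $r$ pairs are Pareto optimal, and all are vertices of the convex hull. However, $t\sigma-\sigma^2/10$ increases on $[1,2]$ for every $t\ge0.89$. Only the pair with the largest variance survives, so it receives the entire budget.

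## 3. The Asymptotically Optimal Window

We first construct two designs that limit every valid window. We then show that they are asymptotically the worst cases.

### 3.1 Limits on Any Valid Window

Consider a *base pair* $(0,1)$ and a *rare pair* $(\mu,\sigma)$, with $\sigma\in\{1/\kappa,\kappa\}$. Let $V(n)$ be the value of the design with $n$ rare children. Then $V(0)=m_b$, while $V(1)$ increases strictly and continuously from $m_{b-1}$ to $\infty$ as $\mu$ increases. Let $\mu^*$ be the mean at which $V(1)=V(0)$.

In the design with $n=1$ and $\mu=\mu^*$, denote the intensity of the rare child by $\theta^-$ when $\sigma=1/\kappa$, and by $\theta^+$ when $\sigma=\kappa$.

**Proposition 1.** *Both designs are optimal, so $\theta^\pm\in[t^-,t^+]$. Every window $[u,v]$ that is valid for $(b,\kappa)$ satisfies $u\le\theta^-$ and $v\ge\theta^+$.*

*Proof.* Let $F_*$ be the distribution function of a rare child. For $1\le n<b$,
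$$V(n+1)-2V(n)+V(n-1)=-\int F_*^{\,n-1}\Phi^{\,b-n-1}(\Phi-F_*)^2\,dy<0 .$$
Thus $n=1$ is optimal at $\mu^*$, and uniquely optimal for slightly larger $\mu$. Fix such a $\mu$, and let $p$ and $\theta$ be the winning probability and intensity of the rare child.

Add a third pair $(\mu-\epsilon t,\sigma+\epsilon)$. If $\sigma=1/\kappa$, take $\epsilon>0$ and $t>\theta$. If $\sigma=\kappa$, take $\epsilon<0$ and $t<\theta$. For small $|\epsilon|$, Assumption 1 holds and, by continuity, an optimal design has exactly one child outside the base pair. Moving that child from the rare pair to the third pair changes the value by $\epsilon p(\theta-t)+o(\epsilon)<0$. Hence the rare pair is used.

The rare pair has larger usefulness than the third pair at weight $t'$ only if $\epsilon(t-t')>0$. Validity therefore requires $u<t$ in the first case and $v>t$ in the second. Let $t\to\theta$ and then $\mu\downarrow\mu^*$. □

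### 3.2 A Fixed Ratio of Standard Deviations

For $k>0$, define the strictly decreasing function
$$\Psi(k)=\log\Gamma(k)-k\,\Gamma'(k)/\Gamma(k).$$

**Theorem 2.** *Fix $\kappa>1$. As $b\to\infty$,*
$$t^-=a+\frac{\Psi(\kappa)+o(1)}{a},\qquad t^+=a+\frac{\Psi(1/\kappa)+o(1)}{a}.$$
*The same expansions hold for $\theta^-$ and $\theta^+$, respectively. Hence no valid window improves either constant.*

*Proof.* See Appendix B. □

The error terms depend only on $b$ and $\kappa$. The number of pairs and their means are arbitrary and may change with $b$. For $\kappa=2$, the constants are $\Psi(2)\approx-0.846$ and $\Psi(1/2)\approx1.554$.

### 3.3 A Growing Ratio of Standard Deviations

The two endpoints respond very differently to a large $\kappa$.

**Theorem 3.** *The following limits hold, and they also hold with $\theta^\pm$ in place of $t^\pm$.*

*(i) If $b\to\infty$ and $\kappa/(2\log b)\to x\in[0,\infty]$, then*
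$$\frac{t^-}{\sqrt{2\log b}}\to\sqrt{1+x^2}-x,$$
*where the limit is read as $0$ for $x=\infty$.*

*(ii) If $b$ is fixed and $\kappa\to\infty$, then $t^-\to0$.*

*(iii) If $b\kappa\to\infty$, then $t^+/\sqrt{2\log(b\kappa)}\to1$.*

*Proof.* See Appendix C. □

Thus, as $b\to\infty$, there are valid windows with $u/v\to1$ exactly when $\kappa=o(\log b)$. Also, for every fixed $b$, no proper closed subinterval of $[0,\infty)$ is valid for all $\kappa$.

## 4. Size of the Reduced Search Space

A short window contains few pairs on average when the means are randomly perturbed. The following count is in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Proposition 2.** *Fix $\sigma_1,\dots,\sigma_r$, $r\ge2$, and let $D=\sigma_{\max}-\sigma_{\min}$. Let $\mu_i=c_i+s\xi_i$, where the $c_i$ are arbitrary, $s>0$, and the $\xi_i$ are independent standard normals. Then*
$$E\,|\mathcal C([u,v])|\le1+(v-u)\,Dm_r/s .$$
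*In particular, $E\,|\mathcal C([t^-,t^+])|\le1+C_\kappa(D/s)\sqrt{\log r/\log b}$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Let $w_i(t)=\max_{i'\ne i}\{\mu_{i'}+t(\sigma_{i'}-\sigma_i)\}$. This function is $D$-Lipschitz and independent of $\mu_i$. Pair $i$ belongs to $\mathcal C([u,v])$ exactly when $\mu_i>\min_{[u,v]}w_i$. Let $f_i$ be the density of $\mu_i$. Conditioning on the other means gives
$$P\{i\in\mathcal C([u,v])\}\le P\{\mu_i>w_i(u)\}+D\int_u^vE f_i(w_i(t))\,dt .$$
For each $t$, the events $\{\mu_i>w_i(t)\}$ partition the sample space up to a null set. Since $f_i(w)=E[\xi_i\mathbb I\{\mu_i>w\}]/s$, we get $\sum_iEf_i(w_i(t))\le m_r/s$. Summing over $i$ proves the first claim. The second follows from Theorems 1(i) and 2. □

For comparison, suppose the $c_i$ are equal and the $\sigma_i$ are distinct. The pair with the $n$th largest variance is Pareto optimal with probability $1/n$, so $E|\mathcal P|\sim\log r$. With $\kappa$ and $D/s$ fixed, our set has bounded expected size whenever $r$ is at most a fixed power of $b$.

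No bounded size is possible in the worst case. Hunter and McClosky (2016) exhibit an optimal design that uses three pairs. In fact, every child may need its own pair.

**Proposition 3.** *For every $b\ge2$ and $\kappa>1$, some population satisfying Assumption 1 has a unique optimal design, and this design takes one child from each of $b$ pairs.*

*Proof.* For a constant $\beta$, let
$$f(x_1,\dots,x_b)=E\max_j\{-m_bx_j-\beta x_j^2+(1+x_j)Z_j\}.$$
This function is smooth near $0$, and its gradient vanishes at $0$. There, the off-diagonal Hessian entries equal $-K$, where $K=\int\Phi^{b-2}\phi^2\,(y-m_b)^2dy>0$. The diagonal entries equal $d-2\beta/b$, with $d$ independent of $\beta$. Choose $\beta$ so that they also equal $-K$. Then
$$f(x)=m_b-\tfrac K2\big(\textstyle\sum_jx_j\big)^2+O(|x|^3).$$

For $i\le b$, put $w_i=(b+1)^i-b^{-1}\sum_{n=1}^b(b+1)^n$. Let pair $i$ be $(-m_bx-\beta x^2,\,1+x)$ at $x=\epsilon w_i$. By uniqueness of expansions in base $b+1$, the only design with $\sum_ib_iw_i=0$ has every $b_i=1$. For small $\epsilon>0$, this design is uniquely optimal and Assumption 1 holds. □

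## 5. Concluding Remarks

For independent normal traits with known parameters, we have (i) replaced the Pareto set with an arc of the convex hull determined by $b$ and $\kappa$; (ii) found the best possible endpoint constants for fixed $\kappa$ as $b\to\infty$; and (iii) located the transition that occurs when $\kappa$ grows with $b$.

We have not determined the exact endpoints at finite $b$. There, one should use the bounds of Theorem 1, which are conservative. Allocating a simulation budget to estimate $\mathcal C(J)$ in place of $\mathcal P$ is a natural next question.

## A. Proof of Theorem 1

Fix any design and a child $j$. Let $g_j(z)=G_j(\mu_j+\sigma_jz)$ and $\alpha_j=(\log g_j)'$, so that
$$\alpha_j(z_j(y))=\sigma_j\sum_{k\ne j}\rho(z_k(y))/\sigma_k.\tag{A.1}$$
The function $\alpha_j$ is positive and decreasing, and it grows at most linearly. Given that child $j$ wins, $Z_j$ has density $q=\phi g_j/p_j$, and $q'(z)=(\alpha_j(z)-z)q(z)$. Integration by parts gives
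$$t_j=E_q[\alpha_j(Z)]>0,\qquad \operatorname{Var}_q(Z)=1+\operatorname{Cov}_q(Z,\alpha_j(Z))\le1.\tag{A.2}$$

Now hold the other children fixed and give child $j$ arbitrary parameters $(\mu,\sigma)$. Let $p(\mu,\sigma)$ and $t(\mu,\sigma)$ be its winning probability and intensity, and let
$$\Delta(\mu,\sigma)=E(\mu+\sigma Z_j-W_j)^+ .$$
The design then has value $E[W_j]+\Delta(\mu,\sigma)$, and $\nabla\Delta=(p,pt)$. If the original design is optimal, then
$$\Delta(\mu,\sigma)\le\Delta(\mu_j,\sigma_j)\quad\text{for every pair }(\mu,\sigma)\text{ in the population}.\tag{A.3}$$

**Lemma A.1.** *If $(\mu,\sigma)\ne(\mu_j,\sigma_j)$ and $\Delta(\mu,\sigma)\le\Delta(\mu_j,\sigma_j)$, then $\mu+t_j\sigma<\mu_j+t_j\sigma_j$.*

*Proof.* Put $Y=\mu+\sigma Z_j$. Then $(Y-W_j)^+\ge(Y-W_j)\mathbb I\{Y_j>W_j\}$. The inequality is strict when $W_j$ lies strictly between $Y$ and $Y_j$, which has positive probability. Taking expectations,
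$$\Delta(\mu,\sigma)>\Delta(\mu_j,\sigma_j)+p_j\big[(\mu-\mu_j)+t_j(\sigma-\sigma_j)\big].\qquad\square$$

The next lemma turns a comparison of gains into a comparison of winning probabilities.

**Lemma A.2.** *If $\Delta(\mu,\sigma)\le\Delta(\mu_j,\sigma_j)$, then $p(\mu,\sigma)\le\max(1,\sigma_j/\sigma)\,p_j$.*

*Proof.* For $s>0$, the function $\Delta(\cdot,s)$ increases from $0$ to $\infty$. Let $\mu(s)$ solve $\Delta(\mu(s),s)=\Delta(\mu_j,\sigma_j)$. By the implicit function theorem, $\mu'(s)=-t(\mu(s),s)$.

Write $p(\mu,s)=\int G_j(y)\,s^{-1}\phi((y-\mu)/s)\,dy$ and differentiate along this curve. With $p$, $t$ and $q$ evaluated at $(\mu(s),s)$,
$$\frac{dp}{ds}=\frac ps\,E_q[Z^2-1-tZ]=\frac ps\big(\operatorname{Var}_q(Z)-1\big).$$
By (A.2), $p$ is nonincreasing along the curve. Since the variance is nonnegative, $sp$ is nondecreasing. Hence $p(\mu(\sigma),\sigma)\le\max(1,\sigma_j/\sigma)p_j$. Finally, $\mu\le\mu(\sigma)$ and $p$ increases in $\mu$. □

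For $\ell>0$ with $\kappa e^\ell<b$, define $y_\ell$ and $\zeta_\ell$ by
$$F(y_\ell)=e^{-\ell},\qquad \bar\Phi(\zeta_\ell)=\kappa e^\ell/b .$$

**Lemma A.3.** *In an optimal design, every child $j$ satisfies*
$$p_j\ge\frac1{2\kappa(b-1)},\qquad z_j(y_\ell)\ge\zeta_\ell,\qquad \alpha_j(z_j(y_\ell))\ge\frac{h(\zeta_\ell)}{\kappa}\big(\ell-L(\zeta_\ell)\big).$$

*Proof.* Let $(Y_k')$ be an independent copy of $(Y_k)$. By (A.3) and Lemma A.2, $P\{Y_k'>W_j\}\le\kappa p_j$ for all $j$ and $k$. The first claim follows from
$$\tfrac12=P\{\max_{k\ne j}Y_k'>W_j\}\le(b-1)\kappa p_j .$$

Next, $M\ge W_j$ for all $j$, and $\min_jp_j\le1/b$. Thus, for every $k$ and $y$,
$$F(y)\bar\Phi(z_k(y))\le P\{Y_k'>M\}\le\kappa/b .$$
Taking $y=y_\ell$ gives the second claim.

For the third, (1) and (A.1) give $\alpha_j(z_j(y_\ell))\ge\kappa^{-1}h(\zeta_\ell)\sum_{k\ne j}L(z_k(y_\ell))$. The sum equals $\ell-L(z_j(y_\ell))$, which is at least $\ell-L(\zeta_\ell)$. □

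**Lemma A.4.** *Suppose $\alpha_j(z_*)\ge c>0$ for some $z_*\ge z$. Then*
$$t_j\ge\frac{c\,h(z)}{h(z)+h(c-z)}.$$
*In particular, for $z>0$, the choice $c=2z$ gives $t_j\ge z$, and the choice $c=z$ gives $t_j\ge z-h(0)$.*

*Proof.* Let $g_0(w)=\min(1,e^{c(w-z)})$. Since $\alpha_j\ge c$ on $(-\infty,z]$ and $\alpha_j>0$ everywhere, $g_j/g_0$ is nondecreasing. Therefore $t_j$ is at least the mean of the density proportional to $\phi g_0$.

By integration by parts, that mean is $c$ times the probability of $(-\infty,z)$. The integrals of $\phi g_0$ to the left and right of $z$ are $\phi(z)/h(c-z)$ and $\phi(z)/h(z)$, which gives the bound. The last assertion uses $h(z)>z$. □

*Proof of Theorem 1.* The statement on unique maximizers follows from (A.2), (A.3) and Lemma A.1.

Among events of probability $p$, the conditional mean of $Z_j$ is largest on $\{Z_j>\bar\Phi^{-1}(p)\}$. Hence $t_j\le h(\bar\Phi^{-1}(p_j))$, and Lemma A.3 gives (i).

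For (ii), take $\ell=\log(b\bar\Phi(z)/\kappa)$, which is positive because $c>0$. Then $\zeta_\ell=z$, and Lemmas A.3 and A.4 apply.

For (iii), take $\ell=2\kappa+1$. The claim is immediate if $\zeta_\ell\le0$. Otherwise $L(\zeta_\ell)<1$, so $\alpha_j(z_j(y_\ell))\ge2\zeta_\ell$, and Lemma A.4 gives $t_j\ge\zeta_\ell$. □

## B. Proof of Theorem 2

We first solve the extremal problem that arises in the limit. We then show that every sequence of optimal designs reduces to it.

### B.1 The Limiting Extremal Problem

**Lemma B.1.** *Let $\nu$ be a compactly supported probability measure on pairs $(u,s)$, with $1/s\in[k_0,k_1]\subset(0,\infty)$ on its support. Put*
$$\Lambda(x)=\int e^{-u-sx}\,d\nu,\qquad H=e^{-\Lambda},\qquad B(s)=\int e^{-sx}H(x)\,dx,$$
$$\tau=\log\frac{B(1)}{\int\Lambda H\,dx}+\frac1{B(1)}\int xe^{-x}H(x)\,dx .$$
*Then $\Psi(k_1)\le\tau\le\Psi(k_0)$.*

*Proof.* The derivative of $-\log\Lambda$ lies in $[1/k_1,1/k_0]$. Its inverse $S:\mathbb R\to\mathbb R$ therefore satisfies $k_0\le S'\le k_1$. Let $\xi$ have the Gumbel distribution function $\exp(-e^{-w})$. Then $X=S(\xi)$ has distribution function $H$. Fubini's theorem and the substitution $x=S(w)$ give
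$$B(1)=Ee^{-X},\qquad\int xe^{-x}H\,dx=E[(X+1)e^{-X}],\qquad\int\Lambda H\,dx=ES'(\xi).$$
Thus $\tau=1+N(S)-\log ES'(\xi)$, where
$$N(S)=\log Ee^{-S(\xi)}+\frac{E[S(\xi)e^{-S(\xi)}]}{Ee^{-S(\xi)}} .$$

We claim that $N$ decreases in the dispersive order (see Shaked and Shanthikumar, 2007). That is, let $S_0$, $S_1$ and $S_1-S_0$ be nondecreasing Lipschitz functions, and put $S_\epsilon=S_0+\epsilon(S_1-S_0)$ for $\epsilon\in[0,1]$. Then
$$\frac{d}{d\epsilon}N(S_\epsilon)=-\operatorname{Cov}_\epsilon\big(S_\epsilon(\xi),(S_1-S_0)(\xi)\big)\le0,$$
where the covariance is under the law of $\xi$ tilted by $e^{-S_\epsilon(\xi)}$. The sign holds because both arguments are nondecreasing in $\xi$. Differentiation under the expectation is justified because $\xi$ has a doubly exponential left tail and an exponential right tail.

Comparing $S$ with the maps $w\mapsto k_0w$ and $w\mapsto k_1w$ now gives
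$$1+N(k_1\,\mathrm{id})-\log k_1\le\tau\le1+N(k_0\,\mathrm{id})-\log k_0 .$$
Since $Ee^{-k\xi}=\Gamma(1+k)$,
$$1+N(k\,\mathrm{id})-\log k=1+\log\Gamma(1+k)-k\frac{\Gamma'(1+k)}{\Gamma(1+k)}-\log k=\Psi(k).\qquad\square$$

### B.2 Reduction to the Limit

Fix $\kappa$. Take any sequence of optimal designs with $b\to\infty$, and a distinguished child $j$ in each. Below, $C$ denotes constants depending only on $\kappa$, and $b$ is large.

We use the classical normal scaling (Leadbetter et al., 1983). It follows from $\phi(a+v/a)=\phi(a)e^{-v-v^2/(2a^2)}$ and $b\phi(a)/a\to1$ that
$$b\bar\Phi(a+v/a)\to e^{-v}\ \text{ locally uniformly},\qquad b\bar\Phi(a+v/a)\le2e^{-v}\ \text{ for all }v.\tag{B.1}$$

Let $\ell=3\kappa+1$. An increasing affine change of the trait preserves optimality and intensities, so we may assume $\sigma_j=1$ and $y_\ell=0$. For each child, write
$$s_k=1/\sigma_k\in[1/\kappa,\kappa],\qquad z_k(0)=a+u_k/a .$$
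Then $z_k(x/a)=a+(u_k+s_kx)/a$.

*(Uniform bounds.)* Lemma A.3 gives
$$z_k(0)\ge\zeta_\ell\ge a-C/a,\qquad\alpha_k(z_k(0))\ge3\zeta_\ell\ge5a/2 .$$
By Lemma A.4, $t_k\ge\min(z_k(0),5a/4)$. Theorem 1(i) gives $t_k\le a+C/a$. Together these imply $|u_k|\le C$ for every $k$.

Concavity of $\log g_k$ and the bound on $\alpha_k$ give $G_k(x/a)\le\min(1,e^{5s_kx/2})$. Therefore
$$F(x/a)\,e^{-u_k-s_kx}\le G_k(x/a)\,e^{-u_k-s_kx}\le Ce^{-|x|/\kappa}.\tag{B.2}$$

*(The limiting law.)* Pass to a subsequence along which $u_j\to u_*$ and the empirical distribution of the $b$ points $(u_k,s_k)$ converges weakly to some $\nu$. Define $\Lambda$, $H$, $B$ and $\tau$ as in Lemma B.1. By (B.1), for each $x$,
$$F(x/a)\to H(x),\qquad\max_k|G_k(x/a)-H(x)|\to0 .$$
The function $H$ decays doubly exponentially as $x\to-\infty$. Hence the functions $e^{-sx}H(x)$, $s\in[1/\kappa,\kappa]$, have a common integrable bound, and $B$ is continuous on this interval.

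*(Equal marginal gains.)* Let $\Delta_k=E(Y_k-W_k)^+$ be the loss from removing child $k$. Let $A_k=E(Y_k'-M)^+$ be the gain from adding an independent copy of it. Then
$$\Delta_k=\int G_k(y)\bar\Phi(z_k(y))\,dy,\qquad A_k=\int F(y)\bar\Phi(z_k(y))\,dy .$$
Substitute $y=x/a$. By (B.1), (B.2) and dominated convergence, both $ab\Delta_k$ and $abA_k$ equal $e^{-u_k}B(s_k)+o(1)$, uniformly in $k$.

For any children $k$ and $k'$, (A.3) gives $A_k\le E(Y_k'-W_{k'})^+\le\Delta_{k'}$. It follows that
$$\max_k\big|e^{-u_k}B(s_k)-e^{-u_*}B(1)\big|\to0 .$$
Averaging over $k$ and applying Tonelli's theorem,
$$e^{-u_*}B(1)=\int e^{-u}B(s)\,d\nu=\int\Lambda H\,dx.\tag{B.3}$$

*(The intensity.)* Given that child $j$ wins, $aY_j$ has density proportional to
$$G_j(x/a)\exp\{-x-(u_j+x)^2/(2a^2)\}.$$
Also, $a(Z_j-a)=u_j+aY_j$. By (B.2) and (B.3),
$$a(t_j-a)\to u_*+\frac1{B(1)}\int xe^{-x}H(x)\,dx=\tau .$$
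Lemma B.1, with $k_0=1/\kappa$ and $k_1=\kappa$, places this limit in $[\Psi(\kappa),\Psi(1/\kappa)]$. Since the original sequence was arbitrary,
$$\liminf a(t^--a)\ge\Psi(\kappa),\qquad\limsup a(t^+-a)\le\Psi(1/\kappa).$$

*(Sharpness.)* Apply the same argument to the optimal designs of Proposition 1, with the rare child distinguished. After scaling, all other children have one standard deviation $k$, where $k=\kappa$ for $\theta^-$ and $k=1/\kappa$ for $\theta^+$. Every subsequential limit $\nu$ is then supported on $\{s=1/k\}$, so Lemma B.1 gives $\tau=\Psi(k)$. Thus $a(\theta^--a)\to\Psi(\kappa)$ and $a(\theta^+-a)\to\Psi(1/\kappa)$. Since $t^-\le\theta^-$ and $\theta^+\le t^+$, the theorem follows. □

## C. Proof of Theorem 3

### C.1 Lower Bound on $t^-$

Let $b\to\infty$ and $\kappa/\lambda^2\to x<\infty$. Fix $0<\eta<\sqrt{1+x^2}-x$, so that $1-\eta^2>2x\eta$. Consider any optimal design, scaled so that all $\sigma_k\in[1,\kappa]$. All error terms below are uniform over such designs and their children.

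Take $\ell=(1-\eta^2)\lambda^2/2$. Since $\log\kappa=O(\log\lambda)$, we have $\zeta_\ell\sim\eta\lambda$ and $\zeta_1\sim\lambda$.

On $[y_\ell,y_1]$, Lemma A.3 gives $z_k(y)\ge\zeta_\ell$ for all $k$. By (1), on this interval,
$$(\log F)'=\sum_k\rho(z_k)/\sigma_k\ge(\zeta_\ell/\kappa)(-\log F).$$
Integrating yields $y_1-y_\ell\le\kappa(\log\ell)/\zeta_\ell$.

We claim that every child satisfies
$$z_k(y_\ell)/\sigma_k\ge(1-o(1))\lambda/\kappa.\tag{C.1}$$
If $\sigma_k\le\eta\kappa$, this follows from $z_k(y_\ell)\ge\zeta_\ell$. Otherwise,
$$z_k(y_\ell)=z_k(y_1)-\frac{y_1-y_\ell}{\sigma_k}\ge\zeta_1-\frac{\log\ell}{\eta\zeta_\ell}=(1-o(1))\lambda,$$
and (C.1) follows from $\sigma_k\le\kappa$.

Now (1), (A.1) and (C.1) give
$$\alpha_j(z_j(y_\ell))\ge(1-o(1))\frac\lambda\kappa\big(\ell-L(\zeta_\ell)\big)=(1-o(1))\,\lambda\,\frac{1-\eta^2}{2\kappa/\lambda^2}.$$
By the choice of $\eta$, this exceeds $\zeta_\ell$ for large $b$. Lemma A.4 then gives $t_j\ge\zeta_\ell-h(0)$. Letting $\eta$ increase,
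$$\liminf t^-/\lambda\ge\sqrt{1+x^2}-x .$$

### C.2 Upper Bound on $\theta^-$

Let $j$ be the rare child with $\sigma=1/\kappa$. Write $\theta=\theta^-$ and $Q=E_q[-\log g_j(Z)]\ge0$. Jensen's inequality gives
$$E_q\log\big(e^{\theta Z}\phi(Z)/q(Z)\big)\le\theta^2/2 .$$
The left side equals $\theta^2+\log p_j+Q$. By Lemma A.3,
$$\theta^2/2+Q\le\log(1/p_j)\le\log(2\kappa b).\tag{C.2}$$

Let $\beta=\lambda+\rho(\lambda)$. The function $\rho-\beta L$ has derivative $\rho(y)(\beta-y-\rho(y))$, so it is largest at $y=\lambda$. Since $\rho(\lambda)\le2\phi(\lambda)\le1/b$,
$$\rho(y)\le1/b+(\lambda+1)L(y)\quad\text{for all }y .$$
At trait value $y$, we have $\alpha_j=(b-1)\rho(y)/\kappa$ and $-\log g_j=(b-1)L(y)$. Thus (A.2) gives
$$\kappa\theta\le1+(\lambda+1)Q.\tag{C.3}$$

Suppose $b\to\infty$ and $\kappa/\lambda^2\to x<\infty$. Combining (C.2) and (C.3),
$$(\theta/\lambda)^2+2(x+o(1))(\theta/\lambda)\le1+o(1).$$
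Hence $\limsup\theta/\lambda\le\sqrt{1+x^2}-x$. Together with §C.1 and $t^-\le\theta^-$, this proves (i) for finite $x$.

For all $b$ and $\kappa$, the same inequalities give
$$0\le t^-\le\theta^-\le\frac{1+(\lambda+1)\big(\log(2\kappa)+\lambda^2/2\big)}{\kappa}.$$
This proves (i) for $x=\infty$, and also (ii).

### C.3 The Upper Endpoint

Let $R=\sqrt{2\log(b\kappa)}\to\infty$. Theorem 1(i) gives $\theta^+\le t^+\le(1+o(1))R$. It remains to bound $\theta^+$ from below.

Let $j$ be the rare child with $\sigma=\kappa$. The increments $m_n-m_{n-1}=\int\Phi^{n-1}\bar\Phi$ decrease in $n$, and $m_1=0$. By the definition of $\mu^*$,
$$E(Y_j-W_j)^+=m_b-m_{b-1}\le\frac{m_b}{b-1}\le\frac{2R}b .$$
Choose $y$ with $\Phi(y)^{b-1}=e^{-3}$, and put $z_*=z_j(y)$. The left side is at least $\kappa e^{-3}\bar\Phi(z_*+1)$. Hence $\bar\Phi(z_*+1)\le2e^3Re^{-R^2/2}$, which implies $z_*\ge(1-o(1))R$.

By (1) and (A.1),
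$$\alpha_j(z_*)=\kappa(b-1)\rho(y)\ge3\kappa h(y).$$
This is eventually at least $2R$. Indeed, along a subsequence with $b\to\infty$, we have $h(y)\sim\lambda$ and $R\le\kappa\lambda$. Along a subsequence with $b$ bounded, $h(y)$ is bounded away from zero and $\kappa/R\to\infty$.

Lemma A.4 now gives $\theta^+\ge\min(z_*,R)\ge(1-o(1))R$, which proves (iii). □
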